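# The Alphabet Size Needed to Approach Non-Entropic Points on Faces of the Polymatroidal Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy functions on a face of the polymatroidal region often leave gaps whose points are nevertheless limits of entropy functions. We ask how large the alphabets must be to approach such a point. Let $d_q(h)$ be the maximum-norm distance from $h$ to the entropy functions of random variables with at most $q$ values each. For every polymatroid $h$ of degree 3 we prove
$$d_q(h)=\Big(\frac{\delta(h)}3+o(1)\Big)\frac{\log\log q}{\log q},$$
where $\delta(h)$ is the least $t\ge0$ for which $h-tU_{2,3}$ is an entropy function on countable alphabets. The same law, with constant $(k-1)/(k+1)$, holds on the ray of any connected matroid of rank $k\ge2$, provided the ray contains a nonzero entropy function. On all 52 types of two-dimensional faces of degree 4 without a Vámos ray, every non-entropic point has $d_q(h)=\Theta(\log\log q/\log q)$. For faces of degree 4 of any dimension without a Vámos ray, we also show that the closure of the entropy region on the face, taken with countable alphabets, is stable under violations of smaller order of the equalities defining the face.

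*Index terms:* entropy function, polymatroidal region, face, alphabet size, stability.

## I. Introduction

Put $N=\{1,\dots,n\}$. The *entropy function* of a random vector $X=(X_i,i\in N)$ sends $A\subseteq N$ to $H(X_A)$, measured in bits. Let $\Gamma^*_{n,q}$ be the compact set of entropy functions obtained when each $X_i$ has at most $q$ values. The members of $\Gamma^*_n=\bigcup_q\Gamma^*_{n,q}$ are called *entropic*. Allowing countable alphabets with finite entropies gives a set $\Gamma_n^\infty\supseteq\Gamma_n^*$. All these sets lie in the *polymatroidal region* $\Gamma_n$, the cone of nondecreasing submodular functions vanishing at $\emptyset$. For a face $F$ of $\Gamma_n$, write $F^*=F\cap\Gamma^*_n$ and $F^\infty=F\cap\Gamma^\infty_n$.

Zhang and Yeung [4] showed that the multiple $aU_{2,3}$ of a uniform matroid is entropic only when $2^a$ is an integer. Matúš [5] and Chen and Yeung [6] determined $F^*$ on the nontrivial two-dimensional faces of $\Gamma_3$. Liu and Chen [1] listed the 59 types of two-dimensional faces of $\Gamma_4$ and characterized 49 of them, and the rest were settled in [2], [3]. He and Chen [7] treated the two-dimensional faces spanned by matroids in every degree. For progress on a three-dimensional face, see [8].

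These characterizations produce staircases, families of lines and discrete sets. Except on the faces containing a Vámos ray, the gaps in the pictures of [1]–[3] consist of limits of entropy functions. The known way into a gap is to use a very large alphabet with very small probability [4], [9]. It is used in [1] to fill the face $(U_{2,3}^{123},U_{1,4})$, with an alphabet that is only required to be large enough. This suggests a question: **how large must the alphabets be to come close to a point in a gap?** Define
$$d_q(h)=\min_{g\in\Gamma^*_{n,q}}\ \max_{A\subseteq N}|g(A)-h(A)|,\qquad \eta_q=\frac{\log\log q}{\log q}.$$

Distributions with small supports have been explored numerically [13]. The behaviour of conditional information inequalities under limits and perturbations is studied in [10]–[12]. Inequalities valid on $\overline{\Gamma_n^*}$ cannot detect the gaps, however. The exact characterizations show that $d_q(h)>0$ in a gap, and we know of no earlier lower bound on its rate of decay.

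We prove the following results.

- Theorem 1 gives the limit of $d_q(h)/\eta_q$ on a class of faces in every degree. It yields the limit at every point of $\Gamma_3$, in terms of $\Gamma_3^\infty$ (Theorem 2). In particular, a polymatroid of degree 3 lies in $\Gamma_3^\infty$ if and only if $d_q(h)=o(\eta_q)$. It also covers every matroidal extreme ray containing a nonzero entropy function.
- Theorems 3 and 4 concern stability. On any face of $\Gamma_4$ without a Vámos ray, violating the defining equalities by $o(\eta_q)$ produces exactly the limit points in $\overline{F^\infty}$. Violating them by $O(\eta_q)$ produces all of $F$.
- Theorem 5 gives $d_q(h)=\Theta(\eta_q)$ at every non-entropic point of every two-dimensional face of $\Gamma_4$ without a Vámos ray. Thus the least $q$ giving accuracy $\varepsilon$ there satisfies $\log q=\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$.

The upper bounds refine the construction of [4], [9]. The main work is in the lower bounds. Entropy can be lost when distributions converge, a discontinuity studied in [14]. We split the lost entropy among the extreme rays and show that losing it along certain rays forces a definite amount of dependence.

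Section II collects preliminaries. Section III analyses limits of entropy functions, and Section IV derives the approximation rates.

## II. Preliminaries

### A. Faces and extreme rays

Write $I_g(A;A'|K)=g(A\cup K)+g(A'\cup K)-g(K)-g(A\cup A'\cup K)$. The cone $\Gamma_n$ is defined by the *elemental inequalities* $g(N)-g(N\setminus i)\ge0$ and $I_g(i;j|K)\ge0$, where $i\neq j$ lie outside $K$.

For a face $F$, let $\sigma_F$ be the sum of those left-hand sides that vanish on $F$. Their common kernel is the linear span of $F$. The form $\sigma_F$ is nonnegative on $\Gamma_n$, and its zero set there is $F$. If a sum of polymatroids lies in $F$, so does each summand.

We identify an extreme ray, or briefly a *ray*, with its smallest nonzero integer point $r$. Its *support* is $S(r)=\{i:r(i)>0\}$, its *rank* is $r(N)$, and we put $\rho(r)=\max_i r(i)$. The rays of rank one are $u_S(A)=\min\{1,|A\cap S|\}$ for $S\ne\emptyset$. All other rays are called *higher*. A ray is *realizable* if it contains a nonzero entropic point. A two-dimensional face with rays $r,r'$ is written $(r,r')$.

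The only higher ray of $\Gamma_3$ is $U_{2,3}$. Up to symmetry, the higher rays of $\Gamma_4$ are the following [15], [1].

- The matroids $U_{2,3}^{123}$, $U_{2,4}$ and $U_{3,4}$. Here $U^S_{k,|S|}(A)=\min\{k,|A\cap S|\}$, and the superscript $S=N$ is omitted.
- The matroid $\mathcal W_2^{ij}$, obtained from $U_{2,3}$ by doubling one element into a parallel pair $i,j$.
- The polymatroids $\hat U^i_{k,5}(A)=\min\{k,|A|+|A\cap\{i\}|\}$ for $k=2,3$.
- The Vámos rays, which have support $N$ and are the only non-realizable rays of $\Gamma_4$.

### B. Operations on entropy functions

Let $H_b$ be the binary entropy function. For fixed $t\ge0$ we will use
$$H_b\Big(\frac t{\log q}\Big)=(t+o(1))\eta_q,\qquad \int_2^\Lambda\frac{dL}{\log L}=(1+o(1))\frac{\Lambda}{\log\Lambda}.\tag{1}$$

**Lemma 1** ([4], [9]).

1. $\Gamma^*_{n,q}+\Gamma^*_{n,q'}\subseteq\Gamma^*_{n,qq'}$, and $\Gamma_n^\infty$ is closed under addition. Also $au_S\in\Gamma^*_{n,q}$ for $0\le a\le\log q$.
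2. If $g\in\Gamma^*_{n,q}$ has support in $S$, then $pg+H_b(p)u_S\in\Gamma^*_{n,q+1}$ for $0\le p\le1$.
3. For such $g$, the point $tg+\varepsilon u_S$ is entropic for all $t\ge0$ and $\varepsilon>0$.

*Proof.* For part 1, take independent products, or copies of a single variable. For part 2, use a vector representing $g$ with probability $p$, and otherwise give every variable in $S$ a new symbol. For part 3, apply part 2 to $lg$ with $p=t/l$ and $l$ a large integer, and add $(\varepsilon-H_b(p))u_S$. ∎

Call $X$ *sorted* if each $X_i$ takes the values $1,2,\dots$ with nonincreasing probabilities. Every random vector can be sorted by relabelling. Then $p(x_i)\le1/x_i$, so
$$\mathbb E\log X_i\le H(X_i).\tag{2}$$

**Lemma 2.** Let $X$ be sorted, with entropy function $h\in F^\infty$ for a face $F$. Let $g_s\in\Gamma^*_{n,s}$ be the entropy function of $X$ conditioned on $\max_iX_i\le s$. As $s\to\infty$,
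$$h=g_s+f_s+o(\eta_s),\qquad\text{where } f_s\in F\text{ and } f_s\to0.$$

*Proof.* Let $E=\{\max_i X_i>s\}$ and $\pi=P(E)$. The numbers $P(X_A=x_A,E^c)$ increase to $p(x_A)$, and $-t\log t$ is increasing on $[0,1/e]$. Hence $g_s\to h$ by dominated convergence.

By (2), $\pi=o(1/\log s)$, and therefore $H_b(\pi)=o(\eta_s)$. Let $g'$ be the entropy function given $E$, taking $g'=0$ if $\pi=0$. Conditioning on the indicator of $E$ changes each entropy by at most $H_b(\pi)$, so
$$h=(1-\pi)g_s+\pi g'+o(\eta_s)=g_s+\pi g'+o(\eta_s).$$
Thus $\pi g'\to0$. Since $\sigma_F(h)=0\le\sigma_F(g_s)$, we also have $\sigma_F(\pi g')=o(\eta_s)$.

Expand $\pi g'$ as a nonnegative combination of rays. The rays outside $F$ have $\sigma_F>0$, so their coefficients are $o(\eta_s)$. Let $f_s$ be the sum of the other terms. ∎

### C. Probability mass functions on a face

The next lemma restates the passage from information equalities to probability equations used in [1], [4], [5]. For $x$ in the support of $X$, put $\iota_x(A)=-\log p(x_A)$.

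**Lemma 3.** If the entropy function of $X$ lies in $F^\infty$, then every $\iota_x$ lies in the span of $F$.

*Proof.* The equality $H(X_N)=H(X_{N\setminus i})$ gives $p(x_N)=p(x_{N\setminus i})$. The equality $I(X_i;X_j|X_K)=0$ gives $p(x_{iK})p(x_{jK})=p(x_K)p(x_{ijK})$. Now take logarithms. ∎

The uniformity in the following lemma is known for matroids [17]. See also [18, Section 4.2] for extreme rays of the entropy cone.

**Lemma 4.** If $r$ is a higher ray and $X$ has entropy function $ar\in\Gamma_n^\infty$, then each $X_A$ is uniform on $2^{ar(A)}$ points. In particular, $ar$ is entropic.

*Proof.* Let $S=S(r)$, so that $|S|\ge2$. The elemental inequalities that are strict at $u_S$ are $I(i;j|K)\ge0$ with $i,j\in S$ and $K\cap S=\emptyset$. If all were strict at $r$, then $r-\varepsilon u_S\in\Gamma_n$ for small $\varepsilon$, contradicting extremality. Hence $X_i$ and $X_j$ are independent for some distinct $i,j\in S$.

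By Lemma 3, $\iota_x=\alpha(x)r$. The variable $\alpha$ is a function of $X_i$ and also of $X_j$, so it is constant. Its mean is $a$. ∎

## III. Limits of Entropy Functions

In this section random vectors are sorted and have finite alphabets. For a ray $r$, define
$$W_i=\lceil\log X_i\rceil,\qquad V_r=\min_{i\in S(r)}\frac{W_i}{r(i)}.$$
Suppose $H(X_i)+1\le C$ for all $i$ and the alphabets have size at most $q$. Then (2) gives
$$\mathbb EW_i\le C,\qquad P(W_i>L)\le C/L,\qquad V_r\le\lceil\log q\rceil/\rho(r).\tag{3}$$

### A. Decomposition of a limit

Entropy can be lost along a ray only when all the variables in its support are large together.

**Lemma 5.** Suppose the entropy functions $h_m$ of $X^{(m)}$ converge to a point $h$ of a face $F$. Then
$$h=h_0+\sum_r c_r\,r,$$
where $h_0\in F^\infty$, the sum is over the rays of $F$, and for every $L_0>0$,
$$0\le c_r\le\limsup_{m\to\infty}\int_{L_0}^\infty P\big(V_r^{(m)}>L\big)\,dL.\tag{4}$$

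*Proof.* Choose $C$ so that (3) holds for all $m$. The laws are then tight. Pass to a subsequence along which they converge pointwise to the law of a sorted vector. By Fatou's lemma, its entropy function $h_0$ is finite.

Fix an integer $M>nC$ and suppress the index $m$. Let $E=\{\max_i W_i>M\}$, so that $\pi=P(E)\le nC/M$. Put $Z=(W_i,i\in N)$ on $E$ and $Z=*$ elsewhere. A nonnegative integer variable of mean $\mu$ has entropy at most $\log(e(1+\mu))$. Since $\mathbb E[W_i|E]\le C/\pi$,
$$H(Z)\le H_b(\pi)+n\pi\log\big(e(1+C/\pi)\big)\le\varepsilon_M,$$
where $\varepsilon_M$ is independent of $m$ and tends to zero as $M\to\infty$.

Let $g_z$ be the entropy function of $X$ given $Z=z$. Up to an error of at most $\varepsilon_M$ in each coordinate,
$$h_m=(1-\pi)g_*+\sum_{w\ne*}P(Z=w)g_w.\tag{5}$$
Expand $g_w=\sum_r c_r(w)r$ over the rays of $\Gamma_n$, with $c_r(w)\ge0$. Given $Z=w$, we have $X_i\le2^{w_i}$, so $c_r(w)r(i)\le g_w(i)\le w_i$. The total coefficient of $r$ in the sum in (5) is therefore at most
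$$\mathbb E[V_r1_E]\le\frac{L_0nC}{M}+\int_{L_0}^\infty P(V_r>L)\,dL.$$
It is also at most $C$.

Outside $E$, the vector $X$ lies in a fixed finite set. Hence $(1-\pi)g_*$ converges, as $m\to\infty$, to the same expression for the limit law. By Lemma 2, applied with the face $\Gamma_n$, that expression tends to $h_0$ as $M\to\infty$.

Take convergent subsequences of the coefficients, first in $m$ and then in $M$. This gives the decomposition and (4). All summands lie in $F$ because $h$ does. ∎

### B. Separated rays

We use the Donsker–Varadhan inequality $\mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Q2^f$. For an event $G$ and $\lambda>0$, the choice $f=\lambda1_G$ gives
$$\lambda P(G)\le D(P\|Q)+2^{\lambda+1}Q(G).\tag{6}$$

Let $r$ be a ray of a face $F$. Start with the sets $\{i\}$ for $i\in S(r)$, and derive further sets by the following rule.

> If $A$ and $A'$ have been derived and $I_g(A;A'|K)=0$ for all $g\in F$, derive $K$.

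Call $r$ *separated on $F$* if $\emptyset$ can be derived. For a random vector on $F$, a common function of the variables in $S(r)$ is a function of $X_K$ for each derived $K$. Separation therefore certifies that these variables have no nonconstant common function. The next lemma is an approximate version of this fact for rare events.

**Lemma 6.** Let $r$ be separated on $F$, and fix $C$. There are constants $C',\varepsilon,L_1>0$ such that every $X$ with $\max_iH(X_i)+1\le C$ and entropy function $g$ satisfies
$$P(V_r>L)\le C'\Big(\frac{\sigma_F(g)}{\log L}+L^{-1-\varepsilon}\Big)\qquad\text{for }L\ge L_1.$$

*Proof.* Fix a derivation of $\emptyset$ in $J$ steps, without repetitions. Each form $I(A;A'|K)$ used in it is at most $C_1\sigma_F$ on $\Gamma_n$ for some constant $C_1$, as one checks on the finitely many rays. Put $\varepsilon=4^{-J-1}$ and $\beta_j=4^j\varepsilon$.

To the set $K$ derived at step $j$ we attach an event $E_K$, determined by $X_K$, with $P(E_K)\le L^{-1+\beta_j}$. The initial sets count as step 0 and receive $E_{\{i\}}=\{W_i>L\}$. By (3), these satisfy the bound for large $L$.

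Suppose step $j$ derives $K$ from $A,A'$, and put $\beta=\beta_{j-1}$. Define
$$E_K=\{P(E_A|X_K)>L^{-3\beta}\}.$$
Markov's inequality gives $P(E_K)\le L^{-1+4\beta}$, as required.

Regard $X_A,X_{A'},X_K$ as three separate coordinates, with joint law $P$. Let $Q$ have the same marginals on $(X_A,X_K)$ and $(X_{A'},X_K)$, with the first two coordinates conditionally independent given the third. Then $D(P\|Q)=I_g(A;A'|K)$. The event $G_j=(E_A\cap E_{A'})\setminus E_K$ satisfies
$$Q(G_j)\le L^{-3\beta}P(E_{A'})\le L^{-1-2\varepsilon}.$$
Inequality (6) with $\lambda=\varepsilon\log L$ gives
$$P(G_j)\le\frac{C_1\sigma_F(g)+2L^{-1-\varepsilon}}{\varepsilon\log L}.$$

The last event $E_\emptyset$ is determined by a constant and has probability less than one, so it is empty. An outcome with $V_r>L$ belongs to every initial event. If step $j$ is the first whose event it misses, then it belongs to $G_j$. Summing over $j$ proves the lemma. ∎

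## IV. Approximation Rates on Faces

### A. Faces with one higher ray

For a higher ray $r$ of rank $k$, put
$$\kappa(r)=\frac{k-1}{k+1}\,\rho(r).$$

**Lemma 7.** If $r$ is a realizable higher ray and $t_0\ge0$, then
$$\sup_{0\le t\le t_0}d_q(tr)\le(\kappa(r)t_0+o(1))\eta_q.$$

*Proof.* Let $ar$ be entropic with $a>0$, and write $\rho=\rho(r)$ and $S=S(r)$. Let $l$ be the largest integer with $2^{la\rho}\le q-1$. Lemmas 1 and 4 give $lar\in\Gamma^*_{n,q-1}$.

Put $\tau=2/(k+1)$. For large $q$, continuity gives $p\in[0,t/(la)]$ with $pla+\tau H_b(p)=t$. By Lemma 1, $\Gamma^*_{n,q}$ contains
$$pla\,r+H_b(p)u_S=tr+H_b(p)(u_S-\tau r).$$
On sets meeting $S$ we have $1\le r(A)\le k$, and on other sets both $r$ and $u_S$ vanish. So each coordinate of $u_S-\tau r$ has absolute value at most $(k-1)/(k+1)$. Finally, $p\le(1+o(1))\rho t_0/\log q$, and (1) applies. ∎

**Theorem 1.** Let $F$ be a face of $\Gamma_n$ with exactly one higher ray $r$, which is realizable and has rank $k$. Suppose some $k$-element set $B\subseteq S(r)$ satisfies $g(B)=\sum_{i\in B}g(i)$ for all $g\in F$. Then for every $h\in F$ the minimum
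$$\delta(h)=\min\{t\ge0:h-tr\in\Gamma_n^\infty\}$$
exists, and
$$\lim_{q\to\infty}\frac{d_q(h)}{\eta_q}=\kappa(r)\,\delta(h).$$

*Proof.* For now, define $\delta(h)$ as an infimum. It is finite because nonnegative combinations of rank-one rays are entropic.

We begin with the converse. Let $\gamma=\liminf d_q(h)/\eta_q$, and suppose it is finite. Choose $q_m\to\infty$ attaining this lower limit, and sorted vectors $X^{(m)}$ whose entropy functions $h_m$ attain $d_{q_m}(h)$. Then $h_m\to h$. By the assumption on $B$,
$$D_m:=\sum_{i\in B}h_m(i)-h_m(B)\le(k+1)\,d_{q_m}(h).$$

The quantity $D_m$ is the divergence of the law of $X_B^{(m)}$ from the product $Q$ of its marginals. The event $\{V_r>L\}$ is contained in $\{W_i>L\text{ for all }i\in B\}$. By (3), the latter has $Q$-probability at most $(C/L)^k$. Fix $0<\varepsilon<1$ and apply (6) with $\lambda=(k-1-\varepsilon)\log L$. For $L\ge2$,
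$$P\big(V_r^{(m)}>L\big)\le\frac{D_m+2C^kL^{-1-\varepsilon}}{(k-1-\varepsilon)\log L}.$$
The left side vanishes for $L\ge\lceil\log q_m\rceil/\rho(r)$. Integrating and using (1), we find that the coefficient of $r$ in Lemma 5 satisfies
$$c_r\le\frac{(k+1)\gamma}{(k-1-\varepsilon)\rho(r)}+O_\varepsilon(L_0^{-\varepsilon}).$$
Let $L_0\to\infty$ and then $\varepsilon\to0$. All the other rays of $F$ have rank one, so $h-c_rr\in\Gamma_n^\infty$. Hence
$$\delta(h)\le c_r\le\gamma/\kappa(r).\tag{7}$$

For the construction, let $h=h_0+tr$ with $t\ge0$ and $h_0\in\Gamma_n^\infty$. Necessarily $h_0\in F$. Fix $0<\theta<1/2$ and apply Lemma 2 to $h_0$ with $s=\lfloor q^\theta\rfloor$. Expanding $f_s$ in the rays of $F$ gives
$$h=g_s+f+t_qr+o(\eta_q),\qquad t_q\ge0,\quad t_q\to t.$$
Here $f$ is a combination of rank-one rays with coefficients tending to zero. Thus $f\in\Gamma^*_{n,q_0}$ for a constant $q_0$.

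Approximate $t_qr$ by Lemma 7, with $t_0=t+\theta$ and alphabet size $q'=\lfloor q^{1-2\theta}\rfloor$. Since $sq_0q'\le q$ for large $q$, Lemma 1 gives
$$\limsup_{q\to\infty}\frac{d_q(h)}{\eta_q}\le\frac{\kappa(r)(t+\theta)}{1-2\theta}.$$
Let $\theta\to0$ and take the infimum over $t$. The upper limit is then at most $\kappa(r)\delta(h)$. So $\gamma$ is finite and equality holds throughout (7). This proves the limit formula and shows that the infimum is attained at $c_r$. ∎

### B. Polymatroids of degree three and extreme rays

**Theorem 2.** For every $h\in\Gamma_3$,
$$\lim_{q\to\infty}\frac{d_q(h)}{\eta_q}=\frac13\min\{t\ge0:h-tU_{2,3}\in\Gamma_3^\infty\}.$$
Moreover, for each fixed $R\ge2$,
$$\sup\{d_q(h):h\in\Gamma_3,\ h(N)\le R\}=\big(\tfrac13+o(1)\big)\eta_q.$$

*Proof.* If $I_h(i;j)=0$ for some pair, apply Theorem 1 to the facet defined by this equality, with $B=\{i,j\}$. Otherwise $h-\varepsilon u_N\in\Gamma_3$ for some $\varepsilon>0$. Expanding this point in rays and using Lemma 1 shows that $h$ is entropic, so both sides vanish.

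If $h(N)\le R$, expand $h$ in rays and round the coefficient $a$ of $U_{2,3}$ down to $\log\lfloor2^a\rfloor$. This gives $h=f+tU_{2,3}$ with $0\le t<1$ and $f\in\Gamma^*_{3,q_0}$, where $q_0$ depends only on $R$. Lemma 7 then gives the uniform upper bound. The points $aU_{2,3}$ with $a\uparrow1$ give the lower bound, since Lemma 4 shows that $\delta(aU_{2,3})=a$ for $a<1$. ∎

Theorem 1 also applies when $F$ is a single ray. A connected matroid spans a ray of $\Gamma_n$ [16], and any basis can serve as $B$. Thus every realizable connected matroid $r$ of rank $k\ge2$ satisfies
$$\lim_{q\to\infty}\frac{d_q(ar)}{\eta_q}=\frac{k-1}{k+1}(a-a_-).$$
By Lemma 4, $a_-$ is the largest number in $[0,a]$ for which $a_-r$ is entropic. For $\hat U^1_{2,5}$ and $\hat U^1_{3,5}$, take $B=\{2,3\}$ and $B=\{2,3,4\}$ respectively. Table I lists the results for the realizable higher rays of $\Gamma_4$. Its middle column comes from [1], and $v$ denotes a positive integer.

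**Table I. Approximation rates on the realizable higher rays of $\Gamma_4$**

| Ray $r$ | Entropic values of $a$ | $\lim d_q(ar)/\eta_q$ |
|---|---|---|
| $U_{2,3}^{123}$, $\mathcal W_2^{12}$ | $\log v$ | $(a-a_-)/3$ |
| $U_{2,4}$ | $\log v$, $v\ne2,6$ | $(a-a_-)/3$ |
| $U_{3,4}$ | $\log v$ | $(a-a_-)/2$ |
| $\hat U^1_{2,5}$ | $\log v$ | $2(a-a_-)/3$ |
| $\hat U^1_{3,5}$ | $\log v$ | $a-a_-$ |

For example, $(\log6)U_{2,4}$ is non-entropic because there are no orthogonal Latin squares of order six. Its distance from $\Gamma^*_{4,q}$ is asymptotic to $\frac13\log(6/5)\,\eta_q$.

### C. Stability of the entropy region on a face

Call a ray $r$ of $F$ *switchable on $F$* if it is realizable and $u_S\in F$ for some $S\supseteq S(r)$.

**Theorem 3.** Let $F$ be a face of $\Gamma_n$.

1. Suppose each higher ray of $F$ is separated or switchable on $F$. Then $h\in\overline{F^\infty}$ if and only if there are $q_m\to\infty$ and $h_m\in\Gamma^*_{n,q_m}$ with $h_m\to h$ and $\sigma_F(h_m)=o(\eta_{q_m})$.
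2. If each higher ray is separated, every such limit lies in $F^\infty$. In particular, $F^\infty$ is closed.
3. If every ray of $F$ is realizable, then $d_q(h)=O(\eta_q)$ for all $h\in F$. Hence replacing $o$ by $O$ in part 1 allows every point of $F$ as a limit.

*Proof.* Given such a sequence, we have $h\in F$, so Lemma 5 applies. For a separated ray $r$, Lemma 6 together with (1) and (3) gives, for large $L_0$,
$$\int_{L_0}^\infty P\big(V_r^{(m)}>L\big)\,dL=O\Big(\frac{\sigma_F(h_m)}{\eta_{q_m}}\Big)+O(L_0^{-\varepsilon}).$$
Hence $c_r=0$. The rank-one terms of the decomposition are entropic. For a switchable ray, Lemma 1 gives $c_rr+\varepsilon' u_S\in F^*$ for every $\varepsilon'>0$. Thus $h\in\overline{F^\infty}$, and $h\in F^\infty$ if all higher rays are separated.

Conversely, for $h\in F^\infty$, Lemma 2 gives $g_s\to h$ with $\sigma_F(g_s)=o(\eta_s)$. A diagonal argument extends this to $\overline{F^\infty}$. This proves parts 1 and 2.

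For part 3, write $h$ as a sum of $J$ multiples of rays. Approximate each term with alphabet size $\lfloor q^{1/J}\rfloor$, using Lemma 1 or Lemma 7, and add the results. ∎

**Theorem 4.** Part 1 of Theorem 3 applies to every face of $\Gamma_4$ that does not contain both $U_{1,4}$ and a Vámos ray. Part 3 applies to every face of $\Gamma_4$ without a Vámos ray.

*Proof.* The second claim follows from the list of rays. If $U_{1,4}=u_N\in F$ and $F$ has no Vámos ray, every higher ray is switchable.

Suppose $u_N\notin F$. Some elemental inequality that is strict at $u_N$ must vanish on $F$, so $I(i;j)=0$ on $F$ for some pair. Every ray with support $N$ is therefore separated.

Up to symmetry, the only other higher ray is $U_{2,3}^{123}$. It is switchable if $u_{123}\in F$. Otherwise $I(i';j'|K)=0$ on $F$ for some $i',j'\in\{1,2,3\}$ and $K\subseteq\{4\}$. This derives either $\emptyset$ or $\{4\}$. In the second case all singletons have been derived, and $I(i;j)=0$ derives $\emptyset$. ∎

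### D. Two-dimensional faces of $\Gamma_4$

The characterizations in [1]–[3] concern finite alphabets, so we first compare $F^*$ with $F^\infty$. We use the list of faces in [1, Section III].

**Lemma 8.** If a two-dimensional face $F$ of $\Gamma_4$ contains neither $U_{1,4}$ nor a Vámos ray, then $F^\infty=F^*$.

*Proof.* Let $F=(r,r')$, and let $X$ have entropy function $h\in F^\infty$. By Lemma 3, $\iota_x=\alpha(x)r+\beta(x)r'$. We use two facts repeatedly. A common function of two independent variables is constant, and a bound on $\iota_x(A)$ leaves finitely many values of $x_A$. There is nothing to prove if both rays have rank one.

*Two higher rays.* Let $B=\{i:r(i)=r'(i)=1\}$. In each of these twelve types, $B$ contains a pair that is independent on $F$. Since $\iota_x(i)=\alpha+\beta$ for $i\in B$, this sum is constant and $X_B$ is finite-valued.

In eleven of the types, $X_B$ determines $X$. The exception is $(\hat U^1_{3,5},U^{123}_{2,3})$. There $X_1$ and $X_4$ are independent, with $\iota_x(1)=2\alpha+\beta$ and $\iota_x(4)=\alpha$. Hence $\alpha$ is also constant, and $X$ is again finite-valued.

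*One higher ray.* Let $r'=u_S$ and $T=N\setminus S$. We claim that $X_T$ is finite-valued, and that the variables $X_s$, $s\in S$, have a common function $Y$ given which $X$ is finite-valued.

If $T$ contains two elements of $S(r)$ that are independent in $r$, then $\alpha$ is constant and $Y=\beta$ works. This leaves eight types:
$$(U_{2,3}^{123},u_{12}),\quad(U_{2,3}^{123},u_{124}),\quad(\mathcal W_2^{34},u_{12}),\quad(\mathcal W_2^{14},u_{124}),$$
$$(U_{2,4},u_{123}),\quad(U_{3,4},u_{123}),\quad(\hat U^1_{2,5},u_{123}),\quad(\hat U^1_{3,5},u_{234}).$$

Put $B=\{s\in S:r(s)=1\}$ and $\gamma=\alpha+\beta$, so that $\gamma=\iota_x(s)$ for all $s\in B$. In each type $X_B$ determines $X$, so $X$ is finite-valued given $\gamma$. Each $X_i$ with $i\in T$ is independent of some $X_s$ with $s\in B$, and hence of $\gamma$. It is therefore finite-valued.

We can take $Y=\gamma$ when $B=S$, and also on $(\hat U^1_{2,5},u_{123})$, where $X_1$ determines $X$. On the remaining face $(U_{2,3}^{123},u_{124})$, take $Y=X_4$. It is a function of $X_1$ and of $X_2$, and $\iota_x(N)-\iota_x(4)=2\iota_x(3)$ is bounded. This proves the claim.

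The mean of an integrable random vector in $\mathbb R^d$ is a finite convex combination of its values [19]. Apply this to the vector formed by the conditional law of $X_T$ and the conditional means of all $\iota_X(A)$, given $Y$. It shows that we can replace the law $P_Y$ by a finitely supported law $P'_Y$, keeping the conditional laws of $X$, without changing the law of $X_T$ or these means.

The resulting vector is finite-valued. For $A$ meeting $S$, its marginal is $p(x_A)P'_Y(y)/P_Y(y)$, where $y$ is determined by $x_A$. Its entropy function is therefore $h-D(P'_Y\|P_Y)u_S$. Adding back this multiple of $u_S$ shows that $h$ is entropic. ∎

**Theorem 5.** Let $F$ be a two-dimensional face of $\Gamma_4$ of any of the 52 types without a Vámos ray. Every non-entropic $h\in F$ satisfies
$$d_q(h)=\Theta\Big(\frac{\log\log q}{\log q}\Big),$$
with implied constants depending on $h$.

*Proof.* The upper bound is part 3 of Theorem 3. If $U_{1,4}\in F$, Lemma 1 shows that a non-entropic point must lie on the other ray, where Table I applies.

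Suppose $U_{1,4}\notin F$. The rays $U_{2,3}^{123}$ and $u_{123}$ do not span a two-dimensional face, since their sum is $u_{12}+u_{13}+u_{23}$. The proof of Theorem 4 then shows that every higher ray of $F$ is separated. If $\liminf d_q(h)/\eta_q=0$, part 2 of Theorem 3 gives $h\in F^\infty$. By Lemma 8, $h$ is entropic, a contradiction. ∎

On 38 of these 52 types we also obtain the limit of $d_q(h)/\eta_q$. Thirteen are entirely entropic, and the two faces spanned by $U_{1,4}$ and a higher ray reduce to Table I. Of the 25 other types with one higher ray, all but $(U_{3,4},u_{123})$ and $(\hat U^1_{3,5},u_{234})$ satisfy the hypothesis of Theorem 1. By Lemma 8, $\delta(h)$ can be read from the characterizations in [1]–[3].

For instance, $h=aU_{2,3}^{123}+bu_{12}$ is non-entropic exactly when $a+b<\log\lceil2^a\rceil$ [5]. At such a point,
$$\lim_{q\to\infty}\frac{d_q(h)}{\eta_q}=\frac{a-\log\lfloor2^a\rfloor}{3}.$$
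This limit does not depend on $b$ inside the gap, and it jumps to zero on the slanted boundary.

On the two excluded types and the twelve types with two higher rays, we have determined the order of $d_q(h)$ but not the constant.
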